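# On Priority Inversion and Tail Latency in Erasure-Coded Storage with Power-Law Service Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** A storage tenant that needs fast reads can be given a strong erasure code and a high scheduling priority. We ask what these protections are worth for its latency tail when other tenants share its servers. We study the multi-class $(n,k_1,\dots,k_R)$ fork-join system with cancellation, Poisson arrivals and independent task times with a power-law tail of index $\alpha>1$, excluding finitely many critical loads. Under first-come-first-served (FCFS) scheduling we determine the latency tail of every class up to constant factors. We then show that non-preemptive priority can leave the top class worse off than FCFS does. Suppose all classes use one $(n,k)$ code with $2\le k<n$, and low-priority traffic is present but sufficiently light. As the load rises to capacity, the tail index of the top class falls in steps from $(n-k+1)\alpha-1$ to $\alpha-1$, whereas under FCFS it does not change. For $\alpha\le2$, priority can therefore make a finite mean latency infinite. For sufficiently light low-priority traffic, priority inheritance restores the FCFS index.

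**Index Terms:** Erasure codes, fork-join queues, multi-class queues, heavy tails, priority inversion.

## I. Introduction

A distributed storage system (DSS) that stores a file with an $(n,k)$ maximum-distance-separable code can send a read to all $n$ servers and cancel it after $k$ replies. The read is slow only if $n-k+1$ servers are slow together. This matters most when service times are heavy-tailed.

One DSS usually holds several kinds of data. Kumar, Tandon and Clancy [1] modeled this by a fork-join system in which each class has its own code and arrival rate. They gave mean latency bounds for exponential service under FCFS and priority scheduling, and they simulated Pareto service. Their model raises a question about isolation: do a tenant's own code and priority protect its latency tail from the other tenants?

We find two ways in which the protection fails.

- *Weak codes.* Once a weakly coded job is stuck, later jobs of its class cannot complete, so their slow tasks are not cancelled. Further servers can then be lost one at a time.
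- *Priority inversion.* A slow low-priority task is cancelled only after its sibling tasks are served elsewhere. If losing its server overloads the other servers with high-priority work, the siblings are never served. The slow task thus prevents its own cancellation.

Our contributions, for power-law task times and non-critical loads, are the following.

- We find the tail index of every class under FCFS.
- We bound the latency tail from below under non-preemptive priority, for any stable amount of low-priority traffic. The bound captures the inversion above. It applies when the top class is not simply replicated, and in part of the replicated case.
- We prove a matching upper bound when low-priority traffic is sufficiently light.
- For such traffic, we prove that priority inheritance restores the FCFS index.

## II. Related Work

The model of [1] extends the single-class system of Joshi, Liu and Soljanin [2]. Gao, Iravani and Perry [3] study stability with exponential tasks and unequal servers. Stolyar [4] treats several classes with general task sizes under FCFS, and proves stability properties and tightness of relative workloads.

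For heavy tails, Aggarwal and Lan [5] obtain the index $\alpha-1$ when the file size itself is Pareto. The work closest to ours is by Raaijmakers, Borst and Boxma [6]. For one class with independent tasks under FCFS, they obtain the index $(n-k+1)\alpha-1$ when the split-merge bounding queue is stable, and they conjecture it for all stable loads. In that setting one large job causes the delay and the index does not depend on the load. Both features fail with several classes, which are our subject.

Load-dependent indices caused by several large jobs are known for the $GI/GI/s$ queue; see Foss and Korshunov [7]. Our overload argument follows that idea. Grouping jobs into blocks, to avoid needing an explicit stability condition, is the method of Baccelli and Foss [8]. Their framework requires monotonicity, so for priority scheduling we add a potential function. Priority inversion and priority inheritance come from real-time scheduling [9]. We know of no earlier analysis of their effect on the tail index of a system with cancellation.

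## III. System Model

There are $n$ servers and $R$ classes. Jobs of class $i$ arrive as a Poisson process of rate $\lambda_i>0$, and $\lambda=\sum_i\lambda_i$. A class-$i$ job places one task at every server. Each task takes time $a_i\xi$, where $a_i>0$ is a constant and the $\xi$'s are independent copies of a positive random variable with
$$P(\xi>x)\asymp x^{-\alpha},\qquad \alpha>1 .$$
Here $\asymp$ means equality up to constant factors as $x\to\infty$. In [1], $a_i$ is proportional to the file size divided by $k_i$.

The job leaves when $k_i$ tasks have finished. Its other tasks, waiting or in service, are cancelled at once, before any server picks its next task. A server holding a task never idles. We consider three policies.

- **FCFS.** Each server works in order of arrival.
- **Non-preemptive priority (N-PQ).** A free server takes the oldest task of its lowest-numbered waiting class.
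- **Inheritance (INH).** This is N-PQ with one change. When any server first starts a job of class $2,\dots,R$, that job is *promoted*: its other tasks move to the ends of the class-1 queues.

Under FCFS we call all jobs *foreground*. Under N-PQ and INH, class 1 is the foreground and the other classes are *background*.

**Example 1.** Two classes use a $(3,2)$ code under N-PQ, with $a_1=a_2=1$, $\lambda_1=0.4$ and $P(\xi>x)=x^{-3/2}$ for $x\ge1$. Suppose server 1 finishes its class-1 work first and starts a very long class-2 task. Servers 2 and 3 must now each serve every class-1 job in full, at load $0.4\,E\xi=1.2$. With positive probability their class-1 queues do not empty, so they do not reach the class-2 job. The long task then runs to completion while the class-1 backlog grows.

### A. Latency and Reduced Loads

**Definition 1.** The system is *stable* if the number of jobs in a busy period has finite mean. The steady-state latency $T_i$ of class $i$ then satisfies
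$$P(T_i>x)=\frac{E[\text{number of class-}i\text{ jobs in a busy period with latency}>x]}{E[\text{number of class-}i\text{ jobs in a busy period}]}. \tag{1}$$
Class $i$ has *tail index* $\theta$ if $P(T_i>x)\asymp x^{-\theta}$.

The *reduced system* on a nonempty set $S$ of servers serves only the foreground jobs, in order of arrival, with no help from outside $S$. Suppose server $j\in S$ can begin a job at time $w_j$, and the job has task times $X_j$ and needs $k$ tasks. Server $j$ can begin the next job at time
$$\Phi(w)_j=\max\{w_j,\ \min(w_j+X_j,\ C)\}, \tag{2}$$
where $C$ is the $k$-th smallest of the numbers $w_j+X_j$, $j\in S$. We set $C=\infty$ if $|S|<k$. The following facts are immediate.

- **(F1)** $\Phi$ is nondecreasing and 1-Lipschitz in the maximum norm, both in $w$ and in $X$. It commutes with adding a constant to all coordinates of $w$.
- **(F2)** $w\le\Phi(w)\le w+X$, and $\max\Phi(w)\le\max w+X^S$, where $X^S$ is the $\min(k,|S|)$-th smallest task time on $S$.
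- **(F3)** Adding servers to $S$ can only lower the existing coordinates of $\Phi(w)$.

Let $\Phi_h$ be the map of the $h$-th foreground job, and let $\tau_h$ be the interarrival gap after it. The workloads of the reduced system just before arrivals obey
$$W_h=(\Phi_h(W_{h-1})-\tau_h)^+. \tag{3}$$

**Definition 2.** For $|S|=s$, put $D_h=\Phi_h\circ\dots\circ\Phi_1(0)$ and $\gamma_s=\lim_h E[\max D_h]/h$. The *reduced load* $\rho_s$ is $\gamma_s$ times the foreground arrival rate.

## IV. Preliminaries

### A. Behavior of the Reduced System

The first lemma is close to results in [4]. We include a short proof.

**Lemma 1.** Every coordinate of $D_h/h$ tends to $\gamma_s$, almost surely and in $L^1$. Moreover $\gamma_n\le\dots\le\gamma_1$.

*Proof.* By (F1), $\max D_h$ is subadditive and $\min D_h$ is superadditive. By Kingman's theorem [10], both have constant linear growth rates, almost surely and in $L^1$.

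Truncate all task times at $K$. Changing one job then changes each coordinate of $D_h$ by at most $K$, so each coordinate has variance at most $hK^2$ by the Efron–Stein inequality [11]. The coordinates have equal means by symmetry. Undoing the truncation gives
$$E[\max D_h-\min D_h]\le 2sK\sqrt h+h\,E\max_j(X_j-K)^+ .$$
Since $K$ is arbitrary, the two growth rates agree. The ordering follows from (F1) and (F3). ∎

**Lemma 2.**

(a) If $\rho_s>1$, there are $\eta,w_0>0$ such that, with probability at least $1/2$, the reduced workloads satisfy
$$\min W(t)>\min W(0)-w_0+\eta t\quad\text{at all times }t\ge0 .$$

(b) If $\rho_s<1$, fix a sufficiently small $\delta>0$ and start (3) with all coordinates equal to $2\delta N$. With probability tending to 1 as $N\to\infty$, we have $W_h=0$ for some $h\le N$, and $\max W_N\le\delta N$.

*Proof.* (a) If $h(t)$ jobs arrive by time $t$, then $\min W(t)\ge\min W(0)+\min D_{h(t)}-t$. By Lemma 1, $\inf_t[\min D_{h(t)}-(1+\eta)t]$ is almost surely finite when $\eta<\rho_s-1$.

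(b) Cut the jobs into groups of $\ell$. For group $g$, let $Z_g$ be the largest coordinate obtained by applying its maps to $0$, and let $\sigma_g$ be the sum of its gaps. Choose $\ell$ so that $EZ_g<E\sigma_g$. Raising all initial workloads to a common value of at least $\sigma_g$ makes the positive part in (3) inactive. Hence
$$\max W_{g\ell}\le(\max W_{(g-1)\ell}-\sigma_g)^++Z_g .$$
Extend the input to negative indices and iterate:
$$\max W_{g\ell}\le\max\Big\{2\delta N+\sum_{e=1}^g(Z_e-\sigma_e),\ M_g\Big\},\qquad M_g=\sup_{f\le g}\Big[Z_f+\sum_{e=f+1}^g(Z_e-\sigma_e)\Big].$$
The sequence $M_g$ is finite, stationary and ergodic. For small $\delta$, the first term is negative for all $g\ge N/(2\ell)$ with probability tending to 1. Thus $\max W_N$ is bounded in probability.

The event $M_g+\max_jX_{g\ell+1,j}<\tau_{g\ell+1}$ has positive probability, because the gap is exponential and independent of the left side. By ergodicity it occurs for some $g\in[N/(2\ell),N/\ell-1]$ with probability tending to 1. Then $W_{g\ell+1}=0$. ∎

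### B. Overlapping Busy Periods

The next lemma is the source of all the exponents in our upper bounds. It uses the BK–Reimer inequality [12], [13]: in a finite product of finite probability spaces, the probability that several events are certified by pairwise disjoint sets of coordinates is at most the product of their probabilities.

**Lemma 3.** Let $Y_{u,j}$, for $u\ge1$ and $1\le j\le n$, be i.i.d. nonnegative integers with $EY<1/(n+1)$ and $P(Y>y)=O(y^{-\beta})$, where $\beta>1$. Define counters by
$$U_{0,j}=0,\qquad U_{u,j}=(U_{u-1,j}+Y_{u,j}-1)^+ .$$
Call $j$ *active* at $u$ if $U_{u-1,j}+Y_{u,j}>0$, and let $A_u$ be the number of active counters. Then $P(A_u\ge1\text{ for all }u\le y)=O(y^{-\beta})$. For $1\le q\le m\le n$,
$$\sum_{v\ge1}P\big(A_u\ge q\text{ on }[1,v+y],\ A_u\ge m\text{ on }(v,v+y]\big)=O\big(y^{-(q\beta-1)-(m-q)(\beta-1)}\big).$$

*Proof.* We first recall a standard busy-period estimate (compare [14]). If $Z_1,Z_2,\dots$ are i.i.d. and nonnegative, with mean below 1 and tail $O(y^{-\beta})$, then
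$$P(Z_1+\dots+Z_u\ge u\text{ for all }u\le y)=O(y^{-\beta}). \tag{4}$$
Indeed, the first index $\sigma$ at which the inequality fails has finite mean. The probability in (4) is at most
$$E\sigma\cdot P(Z>\epsilon y)+P\Big(\sum_{u\le y}\min(Z_u,\epsilon y)\ge y\Big).$$
Fix $1<p<\min(\beta,2)$. The truncated terms have second moment at most $(\epsilon y)^{2-p}EZ^p$. Bennett's inequality [11] bounds the last probability by $O(y^{-(p-1)(1-EZ)/\epsilon})$. Taking $\epsilon$ small proves (4).

Each time a counter stands at zero, a fresh active period begins, of length $L\ge0$. We have $L=Y_1+\dots+Y_{\max(L,1)}$, so Wald's identity gives $EL\le EY/(1-EY)<1/n$. By (4), $P(L>y)=O(y^{-\beta})$.

We can therefore generate the active periods from i.i.d. copies $L_{u,j}$ of $L$, using $L_{u,j}$ only if counter $j$ is at zero after step $u-1$. In this construction every point $u'$ lies in at least $A_{u'}$ of the intervals $[u,u+L_{u,j})$.

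Apply (4) to $Z_u=\sum_jL_{u,j}$. It shows that the intervals starting at or after a given point cover the first $y$ points from there with probability $O(y^{-\beta})$. This proves the first claim. If $(v,v+y]$ is covered by any intervals, sum this estimate over the left end of the maximal covered run containing it. The probability is $O(y^{1-\beta})$, uniformly in $v$.

On the event in the $v$-th summand, there are $q$ families of intervals covering $[1,v+y]$ and $m-q$ families covering $(v,v+y]$, all pairwise disjoint. To build them, sweep from left to right while each family holds one interval containing the current point. A family that is new, or whose interval has ended, takes such an interval that no other family holds. One exists by the bounds on $A_u$. It has not been used before, since intervals are released only when they end.

Truncate the lengths at $v+y$ and apply the BK–Reimer inequality. The summand is $O\big((v+y)^{-q\beta}y^{-(m-q)(\beta-1)}\big)$, and summing over $v$ finishes the proof. ∎

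## V. Main Results

We assume throughout that $\rho_n<1$ and that no $\rho_s$ equals 1. Under FCFS the system is unstable when $\rho_n>1$, by Lemma 2(a). So for a fixed class mix, the assumption excludes at most $n$ stable values of $\lambda$. We use the following notation.

- $d_i=n-k_i+1$ is the minimum distance of the code of class $i$, and $d=\min_id_i$.
- $b=\min\{j:\rho_{n-j}>1\}$ is the number of servers whose loss overloads the foreground. We set $b=\infty$ if $\rho_1<1$.
- $\theta_i=d\alpha-1+(\alpha-1)\big(\min(d_i,b)-d\big)^+$.

A statement holds *for light background* if it holds whenever $\lambda_2+\dots+\lambda_R$ is below some positive threshold. The threshold depends on the other parameters, and we do not compute it.

### A. Main Results

Lemma 4 describes the reduced loads for the priority policies. Theorems 1 and 2 give the upper and lower bounds.

**Lemma 4.** Suppose the foreground is one class, with an $(n,k)$ code and task time $X$. Then
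$$EX=\gamma_1=\dots=\gamma_k>\gamma_{k+1}>\dots>\gamma_n .$$
Also $\gamma_n\le EX_{k:n}$, where $X_{k:n}$ is the $k$-th smallest of $n$ independent copies of $X$.

**Theorem 1.** In each case below the system is stable, and the bound holds for every class $i$.

- *FCFS:* $P(T_i>x)=O(x^{-\theta_i})$.
- *N-PQ, light background:* $P(T_i>x)=O(x^{-\theta_i})$ if $b\ge d$, and $P(T_i>x)=O(x^{-(b\alpha-1)})$ if $b<d$.
- *INH, light background:* $P(T_i>x)=O(x^{-\theta_i})$.

**Theorem 2.** The following bounds hold for every class $i$.

- *FCFS, and both priority policies with light background:* $P(T_i>x)=\Omega(x^{-\theta_i})$.
- *N-PQ, any background for which the system is stable:* if $R\ge2$, $b<d$, and either $k_1\ge2$ or $b<\max_rk_r$, then $P(T_i>x)=\Omega(x^{-(b\alpha-1)})$.

By (F1) and (F2), the FCFS loads $\rho_s$ converge to those of class 1 alone as $\lambda_2+\dots+\lambda_R\to0$. For light background the three policies therefore have the same $b$. Combining the three results gives the following.

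**Corollary 1.** Let $R\ge2$ classes all use an $(n,k)$ code with $2\le k<n$, and compute $\gamma_s$ for class 1 alone. For each $b=1,\dots,n-k$, the interval $1/\gamma_{n-b}<\lambda_1<1/\gamma_{n-b+1}$ is nonempty. For $\lambda_1$ in it and light background, class 1 has tail index
$$b\alpha-1\ \text{ under N-PQ},\qquad (n-k+1)\alpha-1\ \text{ under FCFS and INH}.$$
For $\lambda_1<1/\gamma_k$ and light background, all three policies give $(n-k+1)\alpha-1$.

### B. Proofs for FCFS Scheduling

We write these proofs so that they allow background jobs, although FCFS has none. The Appendix supplies the remaining steps for the priority policies and proves Lemma 4.

#### 1) Proof of Theorem 1 for FCFS

*Step 1: blocks.* Put $m=\min(d_i,b)$ and $q=\min(m,d)$. Call a set $S$ *large* if $|S|>n-m$; then $\rho_{|S|}<1$. Fix a $\delta$ for which Lemma 2(b) holds for all large sets. Let $a=\max_ra_r$, $c_0=2anE\xi$ and $\kappa=c_0+\delta$.

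Start with an arrival to an empty system, and cut the jobs of all classes into blocks of $N$. A block lasts from its first arrival until just before the first arrival of the next block. For a given block, let $\nu$ be its number of background jobs and $\Sigma_j$ the sum of its $\xi$'s at server $j$. The block is *$S$-good* if

- $\nu=0$,
- its task times on $S$ total at most $c_0N$, and
- its jobs and gaps realize the event of Lemma 2(b) on $S$.

We say $S$ *empties* when no server in $S$ holds a task.

For each large $S$ we need a potential $\Psi_u\ge0$, measured at the end of block $u$, with $\Psi_0=0$ and these properties.

- **(P1)** In every block, $\Psi_u\le\Psi_{u-1}+\sum_{j\in S}(a\Sigma_j+\kappa N\nu)$.
- **(P2)** If block $u$ is $S$-good, then $\Psi_u\le\max(\Psi_{u-1}-\delta N,\ \delta N)$.
- **(P3)** If block $u$ is $S$-good and $\Psi_{u-1}\le\delta N$, then $S$ empties during block $u$.

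Under FCFS, let $\Psi$ be the largest workload of the reduced system on $S$, fed by the same input. By (F3), its workloads dominate the true ones. Properties (P1)–(P3) then follow from (F1) and (F2).

*Step 2: independent counters.* For each block, put
$$H_j=(\Sigma_j/N)\,\mathbf 1\{\Sigma_j>2N\,E\xi\}.$$
The $H_j$ are i.i.d., and $EH_j\to0$ as $N\to\infty$ by uniform integrability. Define $G=N$ if $\nu>0$. If $\nu=0$, let $G=1$ when the block fails to be $S$-good for some large $S$ on which $H$ vanishes, and let $G=0$ otherwise.

Let $\Delta$ be the increment allowed in (P1), divided by $\delta N$. If the block is not $S$-good, then $G\ge1$ or $H_j>2E\xi$ for some $j\in S$. Also $\nu\le G$. Such a block therefore satisfies
$$n(\Delta+1)\le c_1\Big(G+\sum_{j\in S}H_j\Big), \tag{5}$$
where $c_1$ depends neither on $N$ nor on the background rates.

Being $S$-good depends only on the classes, the gaps and the task times on $S$. Hence
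$$P(G\ge1\mid H)\le P(\nu>0)+\sum_{S\text{ large}}\frac{P(\text{not }S\text{-good})}{P(H_1=0)^n}.$$
Without background, the right side tends to 0 as $N\to\infty$, by Lemma 2(b) and the law of large numbers. For fixed $N$, the law of a block converges in total variation to its background-free law as the background rate tends to 0. Given $\epsilon>0$, we can thus choose first $N\ge2$ and then the background threshold so that
$$EH_j\le\epsilon,\qquad P(G\ge1\mid H)\le\epsilon,\qquad P(G=N\mid H)\le\epsilon N^{-n}.$$

Let $G_1,\dots,G_n$ be i.i.d. on $\{0,1,N\}$ with $P(G_j\ge1)=\epsilon^{1/n}$ and $P(G_j=N)=\epsilon^{1/n}/N$. Given $H$, the variable $G$ is stochastically smaller than $\min_jG_j$. On an enlarged probability space we may therefore take $(G_j)$ independent of $H$ with $G\le\min_jG_j$. We do this independently for each block, and set
$$Y_j=\lceil c_1(H_j+G_j)\rceil .$$
These variables are i.i.d. over servers and blocks and have tail $O(y^{-\alpha})$. For small $\epsilon$ their mean is below $1/(n+1)$. Let $U_{u,j}$ be the counters of Lemma 3.

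For a large $S$, put $Q_u=n(\Psi_u/(\delta N)-1)^+$. In an $S$-good block, $Q_u\le(Q_{u-1}-n)^+$. In any other block, (5) gives $Q_u\le Q_{u-1}+\sum_{j\in S}Y_{u,j}-n$. By induction,
$$Q_u\le\sum_{j\in S}U_{u,j}.$$
If no counter in $S$ is active at $u$, then $Q_{u-1}=0$, and the block is $S$-good by (5). So (P3) gives
$$\text{no counter in a large set }S\text{ is active at }u\ \Longrightarrow\ S\text{ empties during block }u. \tag{6}$$
The first claim of Lemma 3 now proves stability. It also shows that each large $S$ empties in finite mean time, even if the servers outside $S$ never finish a task.

*Step 3: counting delayed jobs.* Put $y=\lfloor\lambda x/(2N)\rfloor-1$. Consider a job in block $v$ that belongs to the first busy period. The time from its arrival to the end of block $v+y$ is a sum of at most $\lambda x/2$ later gaps. It exceeds $x$ with exponentially small probability, independently of the past. Such jobs contribute an exponentially small amount to (1).

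Any other class-$i$ job with latency above $x$ is still present at the end of block $v+y$. This has two consequences.

- No set of $n-q+1\ge\max_rk_r$ servers empties in blocks $1,\dots,v+y$, since that would end the busy period.
- No set of $n-m+1\ge k_i$ servers empties in blocks $v+1,\dots,v+y$, since the job would then be complete.

By (6), $A_u\ge q$ on $[1,v+y]$ and $A_u\ge m$ on $(v,v+y]$. Each block has $N$ jobs, so (1) and Lemma 3 give
$$P(T_i>x)=O\big(x^{-(q\alpha-1)-(m-q)(\alpha-1)}\big). \tag{7}$$
The exponent equals $\theta_i$ if $b\ge d$, and $b\alpha-1$ if $b<d$.

*Step 4: improvement when $b<d$.* Let $S$ be the set of all servers. Let $\Sigma^*$ be the sum, over the jobs of a block, of the $d$-th largest $\xi$ of each job. By (F2),
$$\Psi_u\le\Psi_{u-1}+a\Sigma^*+\kappa N\nu . \tag{8}$$
Use a single counter with input
$$Y=\Big\lceil 1+\frac{a\Sigma^*+\kappa N\nu}{\delta N}\Big\rceil\,\mathbf 1\{\text{the block is not }S\text{-good}\}.$$
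Its tail is $O(y^{-d\alpha})$. Since $\Sigma^*/N$ is uniformly integrable, $EY<1/2$ for large $N$ and light background.

As before, this counter dominates $(\Psi_u/(\delta N)-1)^+$, and the system empties in every block where it is inactive. Step 3, with one counter, $m=q=1$ and $\beta=d\alpha$, gives $P(T_i>x)=O(x^{-(d\alpha-1)})$. This is the claimed bound when $b<d$. ∎

#### 2) Proof of Theorem 2 for FCFS

Now put $m=\max(d,\min(d_i,b))$, and fix a class $r$ with $d_r=d$. Call a task *giant* if it is longer than $Kx$, where $K$ is a large constant. Write $S_g=\{g+1,\dots,n\}$. We block servers $1,\dots,m$ in stages. Until time $Kx$, the giant tasks that we use behave as if they were infinite.

With probability $\asymp x^{-d\alpha}$, the job opening the busy period has class $r$ and giant tasks at servers $1,\dots,d$. Then no class-$r$ job completes before time $Kx$, so no class-$r$ task is cancelled before then.

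Suppose that servers $1,\dots,g$ have just become blocked, where $d\le g<m$, and that the job which achieved this found $S_g$ empty. The servers in $S_g$ now work alone. Arrivals that find them empty form a renewal sequence, with finite mean spacing by the remark after (6). For some $c>0$, the next $\lfloor cx\rfloor$ renewals therefore occur within time $x$ with probability $1-o(1)$.

At each renewal, independently of the past, the arriving job has class $r$ and a giant task at server $g+1$ with probability $p\asymp x^{-\alpha}$. That task starts at once and blocks the server. Summing over the first successful renewal, this happens within time $x$ with probability at least
$$\lfloor cx\rfloor\,p\,(1-o(1)-cxp)=\Omega(x^{1-\alpha}).$$
Hence servers $1,\dots,m$ are all blocked by some stopping time $t_0\le nx$ with probability
$$\Omega\big(x^{-d\alpha-(m-d)(\alpha-1)}\big)=\Omega(x^{-\theta_i-1}).$$

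If $m=d_i$, every class-$i$ job arriving in $(t_0,t_0+x]$ has latency above $x$.

Otherwise $b\le m<n$, so $\rho_{n-m}>1$. By Lemma 2(a), with probability at least $1/2$, all reduced workloads on $S_m$ exceed $x$ throughout $[t_0+2x/\eta,\ t_0+3x/\eta]$, for large $x$. Take $K>n+2+3/\eta$. A job arriving in that window then waits more than $x$ at every server.

In both cases the conditional expected number of class-$i$ jobs with latency above $x$ is $\Omega(x)$. They belong to the first busy period, because its opening job is still present. Formula (1) gives $P(T_i>x)=\Omega(x^{-\theta_i})$. ∎

## VI. Quantitative Results and Discussion

The numbers below are evaluations of the theorems, not simulations.

### A. Impact of Another Tenant's Code

For a tenant alone, each parity symbol adds $\alpha$ to the tail index. Under shared FCFS, parity symbols beyond those of the weakest code add only $\alpha-1$ each, and they add nothing once $d_i$ reaches $b$.

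The table shows $\theta_1$ for $n=10$, $k_1=5$ and $\alpha=1.1$, values that appear in the simulations of [1].

| $k_2$ | $\le5$ | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|
| $\theta_1$ if $b\ge6$ | 5.6 | 4.6 | 3.6 | 2.6 | 1.6 | 0.6 |
| $\theta_1$ if $b\le d$ | 5.6 | 4.5 | 3.4 | 2.3 | 1.2 | 0.1 |

With these parameters, any positive rate of uncoded traffic makes the mean latency of the coded class infinite.

### B. Impact of Priority

In Example 1, Lemma 4 gives $\rho_2=1.2$ and $\rho_3\le0.4\,EX_{2:3}=0.4\cdot27/14<1$, so $b=1$. With light background, class 1 has index $2$ under FCFS and INH, and index $1/2$ under N-PQ. Its mean latency is finite without priority and infinite with it.

Preemptive priority avoids this effect for class 1, which then behaves as if it were alone.

### C. Validity of the Split-Merge Comparison

The N-PQ upper bound in [1] is derived by comparison with a split-merge queue, in which all servers start each job together. In Example 1 the split-merge service time $X_{2:3}$ has finite variance, so that queue has finite mean latency for small $\lambda_2$. The fork-join system does not. Thus the comparison cannot be extended to general service times. This example does not address the exponential case stated in [1].

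## VII. Conclusions

Under FCFS with power-law service, a tenant's tail index is set by its own code, the weakest code in the system and the spare capacity. Under non-preemptive priority, a few slow low-priority tasks can starve the siblings that would cancel them. With light background, inheritance removes this loss.

We have not treated critical loads, the exact index of the priority policies under heavy background, or the lower classes under preemptive priority. Our N-PQ bounds also do not match when $k_1=1$ and $\max_rk_r\le b<d$. Some such restriction is necessary: if every $k_r=1$, all servers start each job together and this inversion cannot occur.

## Appendix: Reduced Loads and Bounds for Priority Scheduling

### A. Proof of Lemma 4

For $s\le k$ we have $\Phi(w)=w+X$, so $\gamma_s=EX$. The bound on $\gamma_n$ follows from (F2). Now fix $s>k$.

A largest coordinate $j$ advances by at most $\min(X_j,\max_{j'\ne j}X_{j'})$, whose mean is below $EX$. Every other coordinate advances by at most its own task time. Summing the coordinates and using Lemma 1 gives $\gamma_s<EX$.

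By induction, at most $k-1$ coordinates of $D_h$ lie below its maximum. So $C\ge\max D_h$ at the next step, and a coordinate that does not advance by its full task time lands at the new maximum. Looking back to the last step at which each coordinate was maximal gives
$$\max D_h-\min D_h\le B_h:=\max_j\ \sup_{g\le h}\Big[\max\big(\Phi_h\circ\dots\circ\Phi_{g+1}(0)\big)-\sum_{e=g+1}^hX_{e,j}\Big].$$
Here the input is extended to negative indices. The sequence $B_h$ is stationary, and it is finite by Kingman's theorem because $\gamma_s<EX$. Choose $L$ and $M_0$ with $P(B_h\le L)>0$ and $P(X\le M_0)>0$. Put $M=L+sM_0+1$.

Consider the following pattern of $s-1$ jobs. The $j$-th has tasks longer than $M$ at $s-k$ of the servers $1,\dots,s-1$, including server $j$. Its other $k$ tasks are at most $M_0$.

Start the pattern from a vector $w$ with $\max w-\min w\le L$. With all $s$ servers, every coordinate ends at most $\max w+(s-1)M_0$. Without server $s$, each job has only $k-1$ short tasks, so every coordinate ends at least $\min w+M$. The smaller system thus loses at least one unit in every coordinate.

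By (F1) and (F3), these losses persist and add up. By ergodicity, a positive fraction of the multiples $h$ of $s$ have $B_h\le L$ and are followed by the pattern. Hence $\gamma_{s-1}>\gamma_s$. ∎

### B. Proof of Theorem 1

Call a foreground task *committed* from its arrival. A background task becomes committed when it starts, under N-PQ, or when its job is promoted, under INH. Each server serves its committed tasks in order of commitment.

Let $e_j(t)$ be the time from $t$ until server $j$ is rid of all tasks committed by $t$. This may depend on the future, but on every sample path it obeys the following rules.

- Between commitments it decreases at unit rate down to zero.
- At a foreground arrival or a promotion, $e$ jumps to $\Phi(e)$, computed with all $n$ servers.
- At an N-PQ background start, the coordinate of that server rises by at most the task time.

Define $V(t)\in\mathbb R^S$ by the same rules and at the same instants, but use the map (2) on $S$ and always add the full task time. By (F1) and (F3), $e_j\le V_j$ on $S$, whatever the other servers do.

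Under N-PQ, a *pending item* is an uncommitted task on $S$, and its weight is its task time. Under INH, a pending item is an unpromoted background job, and its weight is $X^S$. Put
$$\Psi=\max V+\sum_{\text{pending items}}(\text{weight}+\kappa N).$$
Committing a pending item raises $\max V$ by at most its weight, so it lowers $\Psi$ by at least $\kappa N$. Only arrivals can raise $\Psi$. This gives (P1) for both policies, and (8) for INH.

Now consider an $S$-good block. Its arrivals raise $\Psi$ by at most $c_0N$. If some pending item is committed during the block, then $\Psi$ falls by at least $(\kappa-c_0)N=\delta N$.

If none is committed, $V$ follows (3), and there are two cases.

- If initially $\max V\ge2\delta N$, then $\max V$ falls by at least $\delta N$.
- Otherwise $V$ reaches zero and ends the block at most $\delta N$. While $V=0$, a free server would commit a pending item if one existed. So none exists, $S$ is empty, and the block ends with $\Psi\le\delta N$.

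This proves (P2). If $\Psi\le\delta N$ at the start of the block, there are no pending items and the last case applies. This proves (P3).

Steps 2 and 3 now give stability and (7) for both policies. Step 4 applies to INH. ∎

### C. Proof of Theorem 2

Suppose the servers outside $S$ finish no task during $[t_0,t^*)$. Start the reduced system at time $t_0$ with $W\le e$ on $S$. Then
$$e_j(t)\ge\min\{W_j(t),\ t^*-t\}\qquad(j\in S,\ t_0\le t<t^*). \tag{9}$$
This follows by induction over commitments. A job that arrives after $t_0$ can complete before $t^*$ only through tasks on $S$, and background commitments only increase $e$.

#### 1) The bound $\Omega(x^{-\theta_i})$

The FCFS construction applies to both priority policies. Each giant task in it arrives at an empty server, so it starts at once. The finite mean renewal spacing follows from (6) for light background. In the overload step, use (9) with $t^*=Kx$. A job of any class arriving at time $t$ waits at least $e_j(t-)$ at server $j$.

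#### 2) The bound $\Omega(x^{-(b\alpha-1)})$ under N-PQ

Let $S=\{b+1,\dots,n\}$, and take $\eta$ and $w_0$ from Lemma 2(a) for $S$. Choose $M_0$ so that a task of any class is at most $M_0$ with positive probability, and call such tasks *short*. Giant tasks are as before.

We construct an event of probability $\Omega(x^{-b\alpha})$ on which the following state holds at a fixed time $t_0$ in the first busy period.

> Servers $1,\dots,b$ are serving giant tasks of one class-2 job $J^*$. No server in $S$ has started $J^*$, and $e_j(t_0)\ge w_0$ for all $j\in S$.

*Case $k_1\ge2$.* We detach the servers one at a time. Define constants recursively by
$$t_1=M_0+2,\qquad \ell_g=t_g+w_0+2,\qquad t_{g+1}=t_g+2+M_0+M_1+\dots+M_g ,$$
where $M_g$ is chosen so that a class-1 task lies in $[\ell_g,M_g]$ with positive probability. Require that only the following jobs arrive up to $t_0:=t_b$.

- A class-1 job $J_1$ opens the busy period at time 0.
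- $J^*$ arrives in $(0,1)$, with giant tasks at servers $1,\dots,b$.
- For $2\le g\le b$, a class-1 job $J_g$ arrives in $(t_{g-1},t_{g-1}+1)$.

Require also that each $J_g$ has a short task at server $g$, and tasks in $[\ell_g,M_g]$ at servers $g+1,\dots,n$. Only the giant tasks involve $x$, so the event has probability $\asymp x^{-b\alpha}$.

We claim that servers $1,\dots,g$ are serving $J^*$ by time $t_g$, and that all later servers hold class-1 tasks throughout $[0,\ell_g)$. Argue by induction on $g$.

By the choice of $t_g$, server $g$ clears its class-1 work before $t_g$, and it starts $J^*$ before the next class-1 arrival. It is the only server that can finish a task of $J_g$ before $\ell_g$. Since $k_1\ge2$, the job $J_g$ is not complete before $\ell_g$. For $g\ge2$ it arrives before $\ell_{g-1}$, so the later servers hold class-1 tasks without a break. This proves the claim, and $g=b$ gives the required state.

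*Case $k_1=1$ and $b<k_r$ for some $r$.* Let a class-$r$ job open the busy period, with short tasks at servers $1,\dots,b$ and tasks longer than $M_0+4$ on $S$. Let $J^*$ arrive as above. Servers $1,\dots,b$ start $J^*$ by time $M_0+1$. Since $b<k_r$, the first job occupies $S$ until after time $M_0+4$.

Let a class-1 job with all tasks longer than $w_0$ arrive in $(M_0+2,M_0+3)$, and let nothing else arrive up to $t_0=M_0+3$. This gives the required state, again with probability $\asymp x^{-b\alpha}$.

*The state persists.* With probability at least $1/2$, the class-1 input after $t_0$ realizes the event of Lemma 2(a). The reduced system started at level $w_0$ then has $W_j(t)>\eta(t-t_0)$ for all $t\ge t_0$.

Let $t^*$ be the first time one of the servers $1,\dots,b$ stops serving $J^*$, and suppose $t^*<Kx$. Then $J^*$ was completed by servers in $S$. One of them started $J^*$ at some time $t\in[t_0,t^*)$, when it held no committed task. This contradicts (9). Hence $t^*\ge Kx$.

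Take $K>2+3/\eta$ and $x$ large. By (9), every job arriving in $[t_0+2x/\eta,\ t_0+3x/\eta]$ has latency above $x$. With probability tending to 1, this window contains $\Omega(x)$ arrivals of class $i$. They all belong to the first busy period, since $J^*$ is still present. Formula (1) gives $P(T_i>x)=\Omega(x^{1-b\alpha})$. ∎
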